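\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}
\renewcommand{\theLemma}{A.\arabic{Lemma}}
\theoremstyle{remark}
\newtheorem*{Remark}{Remark}

\title{A Short Proof of Geometric Ergodicity for a Discrete Hawkes Model with Inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete Hawkes processes describe count series in which earlier events raise or lower the rate of later ones. Brisley, Ross and Paulin proved that such a process, with a softplus link and negative-binomial counts, is geometrically ergodic when the positive part of its kernel has mass below one. They construct a Lyapunov function and then invoke the geometric ergodic theorem of Meyn and Tweedie. We prove the full statement without either ingredient. If the initial window has suitably bounded means, then one window length later a fixed fraction of its law sits on the empty window, and the renormalized remainder obeys the same bound on means. Repeating this decomposition gives the theorem. The constants are explicit and independent of the dispersion and of the inhibitory coefficients. The argument also gives geometric forgetting under any baseline that is bounded above.
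\end{abstract}

\section{Introduction}

The processes introduced by \citet{hawkes1971} model events whose rate responds to the events that came before. When only binned counts are recorded, one uses a discrete-time version in which the conditional mean depends on a weighted sum of recent counts. Negative weights represent inhibition, and a link such as the rectifier or the softplus \citep{weiss2022} keeps the mean nonnegative. A basic question is whether the resulting feedback is stable.

A convenient sufficient condition is that the positive weights have total mass \(R_+<1\). \citet[Theorem~2.1]{costa2024} showed that it implies geometric ergodicity for Poisson counts with the rectifier link. \citet{brisley2025} obtained the corresponding theorem, in a weighted norm and with a bound on the stationary mean, for their Gaussian Process Discrete Hawkes Process (GP-DHP), which has negative-binomial counts and a softplus link. More recently, \citet{lu2026} proved geometric mixing for a different softplus family, with one lagged count, one lagged mean, and variance proportional to the mean.

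Both proofs under \(R_+<1\) design a weighted Lyapunov function, check a drift inequality towards a small set, and leave the convergence itself to a general theorem. In \citet{brisley2025} this is Theorem~15.0.1 of \citet{meyn2009}, which rests on return-time estimates and renewal theory. \citet{hairer2011} and \citet{canizo2021} gave much shorter proofs of general theorems of this type. These still require the drift inequality and a minorization on a large enough sublevel set, and they estimate two regimes separately before combining them.

In this paper, we avoid that machinery by applying Doeblin's argument to a class of initial \emph{laws}. The classical argument \citep[see][Section~2]{canizo2021} cancels a component shared by the transition laws from all states. For counts with bounded intensity, the empty window provides one; compare the mixing bound of \citet[Proposition~3]{huang2026}. With unbounded intensity this fails state by state. However, Jensen's inequality restores the common component for all laws whose means are below a given level. Removing mass from the empty window changes no first moment, and the slack in \(R_+<1\) pays for renormalizing what is left, so the cancellation can be repeated indefinitely.

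The scheme of subtracting a fixed fraction while remaining in an invariant class is borrowed from the coupling method for expanding maps \citep{young1999,zweimuller2004}. The closest version is that of \citet[Section~3]{korepanov2019}, whose class consists of densities with a bounded log-H\"older seminorm; our rescaling step and construction of the invariant law also parallel theirs. Minorization for initial data with bounded moments is used by \citet{rieutord2026} for a neuronal model. Our contribution is to observe that, for the discrete Hawkes model, a plain bound on coordinate means defines a class for which this scheme works.

Section~\ref{sec:background} sets out the model, Section~\ref{sec:stability} states the results and compares the argument with earlier ones, and Section~\ref{sec:conclusion} closes with its limitations. The proofs, in Appendix~A, use no result from the works cited.

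\section{Discrete Hawkes Background}\label{sec:background}

Fix a memory length \(D\ge1\), a kernel \(f\in\mathbb R^D\), a baseline \(b\in\mathbb R\), a size \(\kappa\in(0,\infty)\), a link scale \(s>0\) and a floor \(\epsilon\ge0\). Given the history \(\mathcal H(t-1)\), the count at time \(t\ge1\) is drawn according to
\begin{equation}\label{eq:model}
N(t)\mid\mathcal H(t-1)\sim\mathrm{NB}\{\lambda(t),\kappa\},\qquad
\lambda(t)=h_s\Bigl\{b+\sum_{d=1}^D f(d)N(t-d)\Bigr\},
\end{equation}
where \(h_s(u)=s\log(1+e^{u/s})+\epsilon\). This is the GP-DHP with a fixed kernel and a constant baseline. Write \(u_+=\max\{u,0\}\) and
\[
f_d^+:=\{f(d)\}_+,\qquad R_+:=\sum_{d=1}^D f_d^+,\qquad c:=b_++s\log2+\epsilon .
\]

\paragraph{The link and the observation law.}
Since \(1<1+e^{u/s}\le2e^{u_+/s}\), we have \(0<h_s(u)\le u_++s\log2+\epsilon\), a bound also used by \citet{brisley2025}. Counts are nonnegative, so
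\begin{equation}\label{eq:envelope}
0<\lambda(t)\le c+\sum_{d=1}^D f_d^+N(t-d).
\end{equation}
For \(\lambda>0\), the law \(\mathrm{NB}\{\lambda,\kappa\}\) has mean \(\lambda\) and support \(\mathbb N_0\), and its mass at zero is
\begin{equation}\label{eq:zero}
(1+\lambda/\kappa)^{-\kappa}\ge e^{-\lambda}.
\end{equation}

\paragraph{The window chain.}
The intensity \(\lambda(t+1)\) is a fixed function of \(X(t):=(N(t),\dots,N(t-D+1))\), so \(X\) is a Markov chain on \(\mathbb N_0^D\). We denote its transition matrix by \(P\), the empty window by \(\mathbf 0\), and the point mass at \(x\) by \(\delta_x\). For a function \(V\ge1\) and a signed measure \(\mu\), set
\[
\|\mu\|_V:=\sup_{|g|\le V}|\mu(g)|=\sum_y V(y)\,|\mu(y)| .
\]
The measures of finite norm form a weighted \(\ell^1\) space, which is complete.

\section{Stability of the Count Process}\label{sec:stability}

For \(R_+<1\), define
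\begin{equation}\label{eq:constants}
m:=\frac{c}{1-R_+},\qquad L:=m+1,\qquad \beta:=(1-R_+)e^{-DL}\in(0,1),
\end{equation}
and put \(\Delta_n:=2(1+DL)(1-\beta)^{\lfloor n/D\rfloor}\). The first result is the geometric ergodicity theorem of \citet{brisley2025} with its constants made explicit. Their statement asks for strictly positive weights \(\omega_d\), depending only on \(f\), in \(V(x)=1+\sum_d\omega_dx_d\). We take every weight equal to one:
\[
V(x):=1+x_1+\dots+x_D .
\]

\begin{Theorem}[geometric ergodicity]\label{thm:main}
Suppose that \(R_+<1\) in model~\eqref{eq:model}. Then \(X\) is irreducible, aperiodic and positive Harris recurrent, and it has exactly one stationary distribution \(\pi\). Moreover:
\begin{enumerate}
\item[(i)] (Convergence.) \(\pi(V)<\infty\), and for every \(x\in\mathbb N_0^D\) and \(n\ge0\),
\[
\|P^n(x,\cdot)-\pi\|_V\le\Delta_nV(x)\le M\bar\varrho^{\,n}V(x),
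\]
where \(M=2(1+DL)/(1-\beta)\) and \(\bar\varrho=(1-\beta)^{1/D}\in(0,1)\).
\item[(ii)] (Mean bound.) \(\mathbb E_\pi\{N(t)\}\le m=(b_++s\log2+\epsilon)/(1-R_+)\).
\end{enumerate}
\end{Theorem}

For time-varying baselines, \citet{brisley2025} control the growth of the mean. Our argument adds a convergence statement when the baseline is bounded above, as a seasonal one is.

\begin{Proposition}[forgetting under a varying baseline]\label{prop:varying}
Let \(R_+<1\), and replace \(b\) in~\eqref{eq:model} by a deterministic sequence \(b(t)\) that is bounded above. Define \(c\), and hence \(\Delta_n\), with \(\sup_t b(t)_+\) in place of \(b_+\). If \(P_{0,n}(x,\cdot)\) is the law of \(X(n)\) given \(X(0)=x\), then for all \(x,x'\in\mathbb N_0^D\) and \(n\ge0\),
\[
\|P_{0,n}(x,\cdot)-P_{0,n}(x',\cdot)\|_V\le\Delta_n\max\{V(x),V(x')\}.
\]
\end{Proposition}

\paragraph{Comparison with earlier arguments.}
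The shortest complete route to Theorem~\ref{thm:main} that we can assemble from the literature combines the weights of \citet[Lemma~3.4]{costa2024} with \citet[Lemma~3.1 and Theorem~3.2]{canizo2021}, applied to \(P^D\). It reaches a contraction estimate in four stages:
\begin{enumerate}
\item construct the weights, prove a drift inequality, and iterate it \(D\) times;
\item minorize \(P^D\) on a sublevel set that is large relative to the drift constants;
\item deduce a total-variation contraction for zero-mass signed measures of small relative moment;
\item treat large relative moment separately, and join the two cases by tuning a norm or by locating the eigenvalues of a \(2\times2\) matrix.
\end{enumerate}
Here these stages are replaced by an induction on means (Lemma~\ref{lem:means}) and one use of Jensen's inequality (Lemma~\ref{lem:split}). The contraction is then an exact identity, with no weights, small set, case distinction or auxiliary norm. The remaining work, which is to take a limit and check the qualitative properties, is needed on either route.

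\section{Conclusion}\label{sec:conclusion}

Geometric ergodicity under \(R_+<1\) follows from a single decomposition of the law of the window. The resulting constants involve only \(D\), \(R_+\) and \(c\), so they are uniform over the dispersion and over arbitrarily strong inhibition.

We do not claim that the rate is sharp. Since \(\beta\) is exponentially small in \(Dm\), the bound is not a useful numerical estimate for long memory or nearly critical kernels. The argument also discards the negative coefficients, so it says nothing about kernels with \(R_+\ge1\) that inhibition makes stable.

\section*{Appendix A: Proof of stability under \(R_+<1\)}

Assume \(R_+<1\), with \(m\), \(L\) and \(\beta\) as in~\eqref{eq:constants}. Let \(\mathcal C_a\) be the set of probability laws on \(\mathbb N_0^D\) under which each of the \(D\) coordinates has mean at most \(a\).

\begin{Lemma}[propagation of means]\label{lem:means}
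If \(a\ge m\) and \(X(0)\sim\nu\in\mathcal C_a\), then \(\mathbb E_\nu\{N(t)\}\le c+R_+a\le a\) for all \(t\ge1\). In particular, \(\nu P^n\in\mathcal C_a\) for all \(n\ge0\).
\end{Lemma}

\begin{proof}
The inequality \(c+R_+a\le a\) is equivalent to \(a\ge m\). If the \(D\) counts preceding time \(t\) have means at most \(a\), then~\eqref{eq:envelope} gives \(\mathbb E_\nu\{N(t)\}=\mathbb E_\nu\{\lambda(t)\}\le c+R_+a\). Induction on \(t\) finishes the proof.
\end{proof}

\begin{Lemma}[splitting off the empty window]\label{lem:split}
For every \(\nu\in\mathcal C_L\) there is \(\tilde\nu\in\mathcal C_L\) with
\[
\nu P^D=\beta\,\delta_{\mathbf 0}+(1-\beta)\,\tilde\nu .
\]
\end{Lemma}

\begin{proof}
Let \(1\le t\le D\). If \(X(0)=x\) and \(N(1)=\dots=N(t-1)=0\), then~\eqref{eq:envelope} bounds \(\lambda(t)\) by
\[
u_t(x):=c+\sum_{d=t}^D f_d^+x_{d-t+1},
\]
and \(\nu(u_t)\le c+R_+L\le L\). Apply~\eqref{eq:zero} at each of the times \(1,\dots,D\), and then Jensen's inequality:
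\[
\nu P^D(\mathbf 0)\ge\sum_x\nu(x)\exp\Bigl\{-\sum_{t=1}^Du_t(x)\Bigr\}\ge e^{-DL}\ge\beta .
\]
Hence \(\tilde\nu:=(\nu P^D-\beta\delta_{\mathbf 0})/(1-\beta)\) is a probability law. By Lemma~\ref{lem:means}, each coordinate of \(X(D)=(N(D),\dots,N(1))\) has mean at most
\[
c+R_+L=L-(1-R_+)\le(1-\beta)L,
\]
where the last step uses \(Le^{-DL}\le1\). Since \(\delta_{\mathbf 0}\) contributes nothing to these means, \(\tilde\nu\in\mathcal C_L\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1 (cancellation).}
For \(\nu,\nu'\in\mathcal C_L\), Lemma~\ref{lem:split} gives \((\nu-\nu')P^D=(1-\beta)(\tilde\nu-\tilde\nu')\) with \(\tilde\nu,\tilde\nu'\in\mathcal C_L\). Use this identity \(\lfloor n/D\rfloor\) times, and Lemma~\ref{lem:means} for the remaining steps. It follows that \((\nu-\nu')P^n\) is \((1-\beta)^{\lfloor n/D\rfloor}\) times a difference of two laws in \(\mathcal C_L\). Each such law has \(V\)-norm at most \(1+DL\), so
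\begin{equation}\label{eq:cancel}
\|\nu P^n-\nu'P^n\|_V\le\Delta_n\qquad(\nu,\nu'\in\mathcal C_L,\ n\ge0).
\end{equation}

\emph{Step 2 (the stationary law and its mean).}
By Lemma~\ref{lem:means}, every \(\delta_{\mathbf 0}P^j\) lies in \(\mathcal C_m\subset\mathcal C_L\). Taking \(\nu=\delta_{\mathbf 0}\) and \(\nu'=\delta_{\mathbf 0}P^j\) in~\eqref{eq:cancel} shows that \((\delta_{\mathbf 0}P^n)_{n\ge0}\) is Cauchy in \(V\)-norm. Its limit \(\pi\) lies in \(\mathcal C_m\), because \(V\) dominates the constant \(1\) and each coordinate. This gives \(\pi(V)<\infty\). As \(P\) is continuous on unweighted \(\ell^1\), we also have \(\pi P=\lim_n\delta_{\mathbf 0}P^{n+1}=\pi\), and (ii) follows.

\emph{Step 3 (an arbitrary initial window).}
Given \(x\), consider the mixture
\[
\nu:=\Bigl\{1-\frac1{V(x)}\Bigr\}\pi+\frac1{V(x)}\,\delta_x .
\]
Its \(d\)th coordinate has mean at most \(m+x_d/V(x)\le L\), and \(\nu P^n-\pi=\{P^n(x,\cdot)-\pi\}/V(x)\). Thus~\eqref{eq:cancel} with \(\nu'=\pi\) is the first inequality in (i). The second holds because \(\lfloor n/D\rfloor\ge n/D-1\). If \(\pi'\) is any stationary distribution, bounded convergence gives \(\pi'(y)=\sum_x\pi'(x)P^n(x,y)\to\pi(y)\), so \(\pi'=\pi\).

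\emph{Step 4 (qualitative properties).}
Every count has conditional support \(\mathbb N_0\). Therefore \(P^D(x,y)>0\) for all \(x,y\), and \(P(\mathbf 0,\mathbf 0)>0\). So the chain is irreducible and aperiodic, and \(\pi(y)=\pi P^D(y)>0\) for every \(y\). Fix \(y\), and let \(q(x)\) be the probability that the chain started at \(x\) avoids \(y\) at all times \(t\ge0\). Then \(q(y)=0\), and \(P^nq(x)\) is the probability of avoiding \(y\) from time \(n\) onwards. By (i),
\[
q(x)\le\lim_{n\to\infty}P^nq(x)=\pi(q)\le\{1-\pi(y)\}\sup q .
\]
Taking the supremum over \(x\) forces \(q\equiv0\), and hence \(P^nq\equiv0\) for every \(n\). From any start, then, every state is almost surely visited infinitely often. This is Harris recurrence, and it is positive because \(\pi\) is an invariant probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:varying}]
With the new value of \(c\), the bound~\eqref{eq:envelope} holds at every time. The lemmas involve the baseline only through that bound, so they hold from any starting time, and Step~1 yields~\eqref{eq:cancel} with \(P_{0,n}\) in place of \(P^n\). Put \(v=\max\{V(x),V(x')\}\). The laws \((1-1/v)\delta_{\mathbf 0}+\delta_x/v\) and \((1-1/v)\delta_{\mathbf 0}+\delta_{x'}/v\) belong to \(\mathcal C_1\subset\mathcal C_L\) and differ by \((\delta_x-\delta_{x'})/v\). Apply~\eqref{eq:cancel} to them and multiply by \(v\).
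\end{proof}

\begin{Remark}[other weights and observation laws]
For any strictly positive \(\omega_1,\dots,\omega_D\), the ratio of \(1+\sum_d\omega_dx_d\) to \(V(x)\) is bounded above and away from zero. Part (i) therefore holds for every such choice, including that of \citet{brisley2025}, with the same \(\bar\varrho\) and a different \(M\). The observation law enters only through its mean, its support and the lower bound in~\eqref{eq:zero}, so both results also hold for Poisson counts, with the same constants.
\end{Remark}

\end{document}
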